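# Almost pseudo-polynomial branch–and–bound trees for a fixed number of unrelated parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of LP-based branch–and–bound trees for the unrelated parallel machine problem $R||C_{\max}$, when branching is allowed on aggregated variables, i.e., on arbitrary integer linear combinations of the assignment variables. Let $N$ be of the order of the number $n$ of tasks times the largest processing time. For a fixed number of machines, we prove that every instance has a tree with $N^{O((\log\log N)^2)}$ leaves, whereas the known halving technique gives $N^{O(\log n)}$. The analogous bound holds for binary programs with a fixed number of constraints and an arbitrary linear objective. For any number of machines, it follows that LP-based trees simulate, with almost pseudo-polynomial overhead, trees that use the Lagrangian knapsack bound and branch on tasks and task counts. The latter trees can be exponentially large for four machines and processing times at most five. The upper bounds concern the existence of small trees, and a bound polynomial in $N$ remains open.

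**Keywords** unrelated parallel machine problem, makespan, aggregated variables, branch–and–bound, binary knapsack, Lagrangian relaxation.

## 1 Introduction

In the *unrelated parallel machine problem*, $R||C_{\max}$, each of $n$ tasks is given to one of $m$ machines. Task $j$ takes $p_{ij}\in\mathbb Z_+$ time units on machine $i$, and the largest machine load, the makespan, is to be minimized. For fixed $m$, dynamic programming solves the problem in pseudo-polynomial time, i.e., in time polynomial in $N:=\max\{np_{\max}+1,16\}$, where $p_{\max}\ge1$ is the largest processing time.

Åblad, Strömberg and Spensieri [1], motivated by the load balancing of welding robots, found the problem hard for a general *mixed–integer linear programming* (MILP) solver. They examined two remedies. The first is a Lagrangian bound whose knapsack subproblems are solved by dynamic programming; they proved that it has no duality gap for $m=2$. The second keeps the *linear programming* (LP) bound but permits branching on the *aggregated variables* $\sum_j x_{ij}$, which count the tasks of each machine. They named the wider use of such variables as a topic for further study.

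This raises the question of how far the second remedy can go. Can LP-based branch–and–bound, given suitable aggregated variables, do what dynamic programming does? We allow any integer combination of the assignment variables and show that the loss is at most a factor $O((\log\log N)^2)$ in the exponent. Our contributions are as follows.

1. For fixed $m$, the optimal makespan of every instance is certified by an LP-based tree with $N^{O((\log\log N)^2)}$ leaves. A fixed number of set packing side-constraints, of the kind arising in [1], may be included.
2. The analogous bound holds for binary programs with a fixed number of constraints, independently of the objective coefficients. For knapsack problems with polynomially bounded weights, it lowers the tree size from $n^{O(\log n)}$ to $n^{O((\log\log n)^2)}$.
3. For every $m$, a tree that uses the Lagrangian bound and branches on tasks and task counts can be made LP-based at the cost of a factor $mN^{O((\log\log N)^2)}$. In the opposite direction the loss can be exponential.

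We prove that these trees exist; we do not propose a practical rule for finding them.

Section 2 reviews related work. Section 3 states and proves the general theorem. Its consequences are derived in Section 4, and Section 5 concludes.

## 2 Related work

In 1976, Horowitz and Sahni [11] solved the $R||C_{\max}$ by dynamic programming, and in 1997, Martello et al. [17] introduced the Lagrangian relaxation used in [1]. In 1974, Jeroslow [12] showed that branching on single variables may require exponentially many nodes for one constraint with constant coefficients. In 1980, Chvátal [6] gave knapsack instances that resist a wider class of algorithms.

In 1983, Lenstra [16] branched on general integer linear forms, which gives trees whose size depends only on the number of integer variables. In 2018, Bader et al. [3], and later Paat et al. [18], reduced this number by aggregation, to $O(\sqrt\Delta)$ for one knapsack constraint with weights at most $\Delta$. The resulting tree bounds are exponential in a power of $\Delta$. Small trees are known for structured knapsack problems [15] and for random binary programs with a fixed number of constraints [8].

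In 2018, Beame et al. [5] refuted parity formulas by repeated halving; see also Dadush and Tiwari [7]. In our setting, this technique branches on the load vector of half of the tasks and continues in an infeasible half. It yields $N^{O(m\log n)}$ leaves, which is the best general bound that we know how to obtain from earlier work. A fast dynamic program does not by itself imply small trees: in 2022, Dey and Shah [9] proved an exponential lower bound for lot-sizing under general branching. In 2024, Gläser and Pfetsch [10] proved sub-exponential lower bounds for compact binary programs with many constraints.

Several of our tools are classical. Fourier analysis of subset sums appears in Alon and Freiman [2]; for Bogolyubov's positivity argument and for dissociated sets, see [19, Ch. 4]. LP rounding combined with reserved items that repair the error is also used in the subset sum algorithm of Jin and Mao [13]. Lemma 6 is a discrete relative of economic cap covering [4]. We also use the *flatness theorem* in the form given by Kannan and Lovász [14]: if a non-empty compact convex set in $\mathbb R^d$ contains no integer point, then some non-zero integer linear form varies by at most $c_0d^2$ on it, where $c_0$ is an absolute constant.

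## 3 Branching on aggregated variables

We consider a model that contains the $R||C_{\max}$. Let $\mathcal J$ be a set of at most $n$ tasks, where task $j$ has a non-empty set $\mathcal I_j$ of at most $k$ *options*. Option $i$ has a resource vector $a_{ij}\in\{0,\dots,\Delta\}^m$, where $\Delta\geq1$, and an arbitrary cost $c_{ij}\in\mathbb Z$. Define

$$X:=\Big\{x\ge0\ \Big|\ \sum_{i\in\mathcal I_j}x_{ij}=1,\ j\in\mathcal J\Big\},\qquad Ax:=\sum_{i,j}a_{ij}x_{ij},\qquad cx:=\sum_{i,j}c_{ij}x_{ij}.$$

A subscript $C\subseteq\mathcal J$ restricts such sums to the tasks in $C$. A pair $(b,\beta)\in\mathbb Z^m\times\mathbb Z$ is *unattainable* if the polytope

$$\{x\in X\mid Ax=b,\ cx\le\beta\}\tag{1}$$

contains no integer point.

A *split* on an aggregated variable $wx$ creates two children with the constraints $wx\le w_0$ and $wx\ge w_0+1$, where $w$ and $w_0$ are integral. A tree of splits *refutes* a polytope if the LP region of every leaf is empty. To *query* an aggregated variable is to split repeatedly until it is fixed in every non-empty leaf. If its values lie in an interval of length $\ell$, this creates at most $\ell+3$ leaves, and at most $\ell+1$ if the end points are integers.

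Logarithms are binary. With $H_0$ a sufficiently large absolute constant, let

$$N:=\max\{n\Delta+1,16\},\qquad H:=\max\{H_0,\,k,\,\lceil m\log N\rceil\}.$$

The vector $Ax$ then has at most $N^m\le2^H$ integer values.

▶ **Theorem 1.** *If $(b,\beta)$ is unattainable, then (1) is refuted by a tree with $2^{O((k-1)H\log^2H)}$ leaves. The implied constant is absolute.*

The proof is by induction on $k$. Halving (Section 3.1) is inexpensive if every task has an option that is rarely used. An LP solution can be rounded without loss unless there is an arithmetic obstruction (Section 3.2). Each obstruction reveals either rarely used options or an aggregated variable of small range (Section 3.3), and at most $2H$ such steps occur on a path. A step may have $2^H$ outcomes or more, so the outcomes of different steps must be counted jointly (Sections 3.4 and 3.5).

We use the parameters

$$\varepsilon:=H^{-5},\quad R:=H^{18},\quad K:=2H,\quad U:=\lceil2\log H\rceil,\quad \bar L:=RK^{2U},$$

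so that $\log\bar L=O(\log^2H)$.

For fixed $m$, $n$, $\Delta$ and $H$, let $T_k$ be the largest number of leaves needed to refute (1), over all unattainable pairs of all models with at most $k$ options per task. Clearly $T_1=1$.

For a given model and $b\in\mathbb Z^m$, let $\beta^*(b)$ be the largest integer $\beta\le\max_Xcx$ for which $(b,\beta)$ is unattainable. By maximality,

$$\text{if some point of $X$ costs at least $\beta^*(b)+1$, then $(b,\beta^*(b)+1)$ is attainable.}\tag{2}$$

### 3.1 Removing rarely used options

When some options are *marked*, $\chi x$ denotes the sum of their variables.

▶ **Lemma 2.** *Suppose that every task has both a marked and an unmarked option. If $(b,\beta)$ is unattainable and $\tau\in\mathbb Z_+$, then (1) with the additional constraint $\chi x\le\tau$ is refuted by a tree with at most $(2nkN^m)^{\lceil\log(\tau+1)\rceil}T_{k-1}$ leaves.*

**Proof.** If there are no tasks, the polytope is empty. If $\tau=0$, the marked options can be deleted. Otherwise, order the tasks. Split successively, for each proper prefix, on whether its marked count is at most $\lfloor\tau/2\rfloor$, and stop when it is not.

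This creates at most $n$ nodes. Each determines a task $j$ such that the set $C$ of earlier tasks and the set $C'$ of later tasks both have marked count at most $\lfloor\tau/2\rfloor$. (If no proper prefix exceeds the bound, $j$ is the last task.)

Branch on the option $i$ of task $j$, query $b':=A_Cx$, and split on $c_Cx\le\beta'$, where $\beta':=\beta^*(b')$ refers to the tasks in $C$. In the first child, $C$ satisfies (1) for the unattainable pair $(b',\beta')$. If the second child is non-empty, then $C'$ satisfies (1) for the pair $(b-b'-a_{ij},\ \beta-\beta'-1-c_{ij})$, which is unattainable by (2).

We have thus created at most $2nkN^m$ subproblems in which $\tau$ is replaced by $\lfloor\tau/2\rfloor$, and the lemma follows by induction. ◀

### 3.2 Rounding without loss

Let $\Theta:=(N^{-1}\mathbb Z^m)/\mathbb Z^m$, with representatives in $[0,1)^m$, so that $|\Theta|\le2^H$. Write $\|t\|$ for the distance from $t$ to the nearest integer, and $\mathrm e(t):=\exp(2\pi\sqrt{-1}\,t)$. For $x\in X$ and $\theta\in\Theta$, define

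$$D_x(\theta):=\sum_j\Big(1-\Big|\sum_ix_{ij}\,\mathrm e(\theta\cdot a_{ij})\Big|^2\Big)=2\sum_j\sum_{i,i'}x_{ij}x_{i'j}\sin^2\big(\pi\theta\cdot(a_{ij}-a_{i'j})\big).\tag{3}$$

By the first expression, $D_x(\theta)$ is concave in $x$ and each task contributes a number in $[0,1]$. By the second, $\sqrt{D_x}$ is a *seminorm* on $\Theta$, i.e., it is non-negative, even, subadditive, and zero at zero.

▶ **Lemma 3.** *Let $\Theta'\subseteq\Theta\setminus\{0\}$, let $\alpha>0$, and let $\mathcal N_1,\dots,\mathcal N_H$ be non-empty families of seminorms. Suppose that, for every $l$ and every $\theta\in\Theta'$, some member of $\mathcal N_l$ exceeds $H\alpha$ at $\theta$. Then there are $\nu_l\in\mathcal N_l$ such that $\max_l\nu_l(\theta)>\alpha$ for all $\theta\in\Theta'$.*

**Proof.** For $l=1,2,\dots$, look for $\theta_l\in\Theta'$ at which $\nu_1,\dots,\nu_{l-1}$ are all at most $\alpha$. If none exists, choose the remaining seminorms arbitrarily. Otherwise, if $l\le H$, choose $\nu_l$ with $\nu_l(\theta_l)>H\alpha$.

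Suppose that $\theta_1,\dots,\theta_{H+1}$ are all found. Two of their $2^{H+1}$ subset sums coincide, which gives a non-trivial relation $\sum_ls_l\theta_l=0$ with $s_l\in\{-1,0,1\}$. The first index $l$ with $s_l\ne0$ is at most $H$, since $\theta_{H+1}\ne0$. Then $\nu_l(\theta_l)\le\sum_{l'>l}\nu_l(\theta_{l'})\le H\alpha$, a contradiction. ◀

An integer vector $w$ is a *lift* of $\theta$ if there are reals $\varphi_j$ and $\delta_{ij}$ such that

$$\theta\cdot a_{ij}=\varphi_j+w_{ij}+\delta_{ij},\qquad|\delta_{ij}|\le\varepsilon,\qquad i\in\mathcal I_j,\ j\in\mathcal J.\tag{4}$$

The *span* of $\theta^1,\dots,\theta^r\in\Theta$ is $\Lambda:=\{\sum_ts_t\theta^t\mid s\in\{-1,0,1\}^r\}$.

▶ **Lemma 4.** *Let $\theta^1,\dots,\theta^r$, $r\le H$, have lifts $w^1,\dots,w^r$ and span $\Lambda$. Let $x\in X$ be such that $Ax$ and all $w^tx$ are integral, and $D_x(\theta)\ge H^5$ for all $\theta\notin\Lambda$. Then some integer point $x'\in X$ satisfies $Ax'=Ax$ and $cx'\le cx$.*

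**Proof.** *Step 1: two reserves.* Distribute the tasks independently and uniformly among $2H$ groups. By Chernoff's bound, a given group contributes less than $H^4/4$ to $D_x(\theta)$, for a given $\theta\notin\Lambda$, with probability at most $\exp(-H^4/16)$. Hence we can fix a partition in which this never happens.

For a group $G$, consider the polytope of fractional assignments of $G$ on which $\delta^1_G,\dots,\delta^r_G$ and $c_G$ take the same values as at $x$. Each of its vertices has at most $H+1$ fractional tasks. Given two vertices, call a task *divided* if they assign it integrally to different options. Let $f_j$ be the difference between the two resource vectors.

Express $x_G$ as a convex combination of vertices, and draw two of them independently. By (3), the expected value of $D(\theta)$ at their midpoint is at least half its value at $x_G$. Thus, for each $\theta\notin\Lambda$, some pair of vertices satisfies

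$$\sum_{j\text{ divided}}\sin^2(\pi\theta\cdot f_j)\ge H^4/8-2(H+1)>2H^3.$$

The square root of the left-hand side is a seminorm. Apply Lemma 3, with $\alpha=\sqrt{2H}$, to the first $H$ groups and then to the last $H$ groups. The selected midpoints form a point $\hat x\in X$ with $c\hat x=cx$ and $\delta^t\hat x=\delta^tx$ for all $t$. The divided tasks of the two collections of groups form disjoint *reserves* $B_1$ and $B_2$, and

$$\sum_{j\in B}\sin^2(\pi\theta\cdot f_j)>2H,\qquad\theta\notin\Lambda,\quad B\in\{B_1,B_2\}.\tag{5}$$

In the set $B_0$ of the remaining tasks, at most $4H(H+1)\le5H^2$ are fractional in $\hat x$.

A *choice* $\eta$ on a reserve selects one of the two divided options for each of its tasks. Its complement $\bar\eta$ satisfies $\eta+\bar\eta=2\hat x$ on that reserve.

*Step 2: the sums that a reserve reaches.* For $C\subseteq\mathcal J$ and $b'\in\mathbb Z^m$, define the *offset* $o_C(b')\in(\mathbb R/\mathbb Z)^r$ by

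$$o_C(b')_t:=\theta^t\cdot b'-\sum_{j\in C}\varphi^t_j-\delta^t_C\hat x.$$

Offsets add over disjoint sets of tasks. By (4) and the integrality of $w^tx$, we have $o_{\mathcal J}(Ax)=0$. For an integral assignment $\xi$ of $C$, write $o(\xi):=o_C(A_C\xi)$. Its coordinates are $\delta^t_C(\xi-\hat x)$ modulo one, so $o(\bar\eta)=-o(\eta)$.

We claim that if $B$ is a reserve and $\|o_B(b')_t\|\le1/(4H)$ for all $t$, then some choice $\eta$ on $B$ satisfies $A_B\eta\equiv b'\pmod N$. For a uniformly random choice, this event has probability

$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\mathbb E\,\mathrm e\big(\theta\cdot(A_B\eta-b')\big).\tag{6}$$

The term of the sum with $\theta=0$ equals one. For $\theta=\sum_ts_t\theta^t\in\Lambda$, the term equals

$$\mathrm e\Big(-\sum_ts_t\,o_B(b')_t\Big)\prod_{j\in B}\cos(\pi\psi_j),$$

where $\psi_j$ is the difference of $\sum_ts_t\delta^t_{ij}$ between the two options of task $j$. The argument of $\mathrm e$ is within $1/4$ of an integer, and $|\psi_j|\le2H\varepsilon\le1/2$. The term therefore has a non-negative real part.

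For $\theta\notin\Lambda$, the term has modulus $\prod_{j\in B}|\cos(\pi\theta\cdot f_j)|<\exp(-H)$, by (5). These moduli sum to less than one. Hence (6) is positive, which proves the claim.

*Step 3: passing the error between the reserves.* Construct integral assignments $\xi^1,\xi^2,\dots$ of $B_0$ as follows (cf. [20]). At step $l$, each task takes the option with the largest *deficit*, defined as $l\hat x_{ij}$ minus the number of uses so far. The largest deficit is positive. After each step, the deficits of a task therefore exceed $-1$ and sum to zero, so their absolute values sum to at most $2k\le2H$. Thus

$$\|\xi^1+\dots+\xi^l-l\hat x_{B_0}\|_1\le10H^3,\qquad l\ge1.\tag{7}$$

Consider the fractional choices on $B_1$ at which all $\delta^t_{B_1}$ take the same values as at $\hat x$. A vertex of this polytope has at most $H$ fractional tasks. Rounding it gives a choice $\eta^0$ with $\|o(\eta^0)_t\|\le2H\varepsilon$ for all $t$.

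For $l\ge1$ we select a choice $\eta^l$, on $B_2$ for odd $l$ and on $B_1$ for even $l$, such that the full assignment $x^l:=(\xi^l,\bar\eta^{l-1},\eta^l)$ satisfies $Ax^l\equiv Ax\pmod N$. By induction, the sum required of $\eta^l$ has offset

$$o(\eta^{l-1})-o(\xi^l)=o(\eta^0)-o(\xi^1)-\dots-o(\xi^l).$$

By (7), each coordinate is within $(2H+10H^3)\varepsilon\le1/(4H)$ of an integer. Hence Step 2 provides $\eta^l$.

All resource sums lie in $[0,N-1]^m$, so $Ax^l=Ax$. Each $\eta^l$, $l\ge1$, is followed by its complement, and the reserves alternate. Together with (7), this shows that the averages of $x^1,\dots,x^l$ converge to $\hat x$. The cheapest of the finitely many distinct points $x^l$ therefore costs at most $c\hat x=cx$. ◀

### 3.3 Finding a new aggregated variable

Keep the lifts of Lemma 4, and let $v^1,\dots,v^r$ be obtained from them by a unimodular transformation. For some $s\le r$, let $M$ consist of the rows of $A$ followed by $v^1,\dots,v^s$. A *bounding function* is a function

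$$x\mapsto\lambda_0+\lambda\cdot Mx+\mu\,cx$$

with rational coefficients and $\mu\ge0$.

▶ **Lemma 5.** *Let $y\in\mathbb Z^{m+s}$, and let $b'$ consist of its first $m$ coordinates. Suppose that*

$$P_y:=\{x\in X\mid Mx=y,\ cx\le\beta^*(b')\}$$

*is non-empty. Then there is a bounding function $g$, with $g\ge0$ on $X$ and $g\le R$ on $P_y$, for which one of the following holds.*

*(i) There are $\theta\notin\Lambda$ and options $\sigma_j\in\mathcal I_j$ such that, when the options with $\|\theta\cdot(a_{ij}-a_{\sigma_jj})\|>\varepsilon$ are marked, $\chi x\le g(x)$ on $X$.*

*(ii) We have $s<r$, and there is an integer combination $v$ of $v^{s+1},\dots,v^r$, whose coefficients have greatest common divisor one, such that $\ell^-(x)\le vx\le\ell^+(x)$ on $X$. Here $\ell^+$ and $-\ell^-$ are bounding functions and $g=\ell^+-\ell^-$.*

**Proof.** By LP duality, for any integer vector $v$ there are rational $\lambda$ and $\mu\ge0$ such that

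$$vx\le\max_{x'\in P_y}vx'+\lambda\cdot(Mx-y)+\mu\big(cx-\beta^*(b')\big),\qquad x\in X.$$

Apply this to $\chi$ in case (i), and to $v$ and $-v$ in case (ii). It then suffices to find marks with $\chi x\le R$ on $P_y$, or a combination $v$ that varies by at most $R$ on $P_y$.

First, suppose that some $\theta\notin\Lambda$ satisfies $D_x(\theta)\le2H^8$ on all of $P_y$. Let $x^*$ maximize $D_x(\theta)$ over $P_y$, and put $\zeta_j:=\sum_ix^*_{ij}\,\mathrm e(\theta\cdot a_{ij})$. On $X$, the linearization of $D_x(\theta)$ at $x^*$ is

$$\sum_{i,j}x_{ij}\,|\mathrm e(\theta\cdot a_{ij})-\zeta_j|^2.$$

By first-order optimality, it is at most $2H^8$ on $P_y$. Let $\sigma_j$ minimize $|\mathrm e(\theta\cdot a_{ij})-\zeta_j|$ over $i$. For a marked option,

$$4\varepsilon<|\mathrm e(\theta\cdot a_{ij})-\mathrm e(\theta\cdot a_{\sigma_jj})|\le2\,|\mathrm e(\theta\cdot a_{ij})-\zeta_j|.$$

Hence $\chi x\le2H^8/(4\varepsilon^2)\le R$ on $P_y$, which gives (i).

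Second, suppose that there is no such $\theta$. Apply Lemma 3 to the seminorms $\sqrt{D_x}$, $x\in P_y$, with $\alpha^2=2H^6$. By concavity, the average $x^\circ$ of the $H$ selected points satisfies $D_{x^\circ}(\theta)\ge2H^5$ for all $\theta\notin\Lambda$. Thus $D_x(\theta)\ge H^5$ throughout $P':=\frac12(x^\circ+P_y)\subseteq P_y$.

If $v^{s+1}x,\dots,v^rx$ were all integral at some $x\in P'$, then all $w^tx$ would be integral. Lemma 4 would then show that $(b',\beta^*(b'))$ is attainable, which it is not. Consequently $s<r$, and the image of $P'$ under $(v^{s+1},\dots,v^r)$ contains no integer point. The flatness theorem gives a non-zero integer coefficient vector, which may be taken primitive, whose combination varies by at most $2c_0H^2\le R$ on $P_y$. This gives (ii). ◀

### 3.4 Selecting the branches

We now select few bounding functions that together serve all relevant values $y$. For a set $Y$ of vectors, let $hY$ denote the set of sums of $h$ elements of $Y$, with $0Y:=\{0\}$.

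▶ **Lemma 6.** *Let $Z\subseteq X$ be such that $Y:=MZ$ consists of integer vectors. Let $1\le h\le K$ and $\Phi:=|hY|$, and assume that $1\le\Phi\le2^{H^2-1}$. For each $y$ in a set $Y_0\subseteq Y$, let $x_y\in Z$ satisfy $Mx_y=y$, and let $g_y$ be a bounding function with $g_y\ge0$ on $Z$ and $g_y(x_y)\le R$.*

*Then there are $Y_1\subseteq Y_0$ and levels $L_y\in[R,\bar L]$, $y\in Y_1$, such that every $y'\in Y_0$ satisfies $g_y(x_{y'})\le L_y$ for some $y\in Y_1$, and*

$$\sum_{y\in Y_1}\Big|(h-1)\,M\{x\in Z\mid g_y(x)\le KL_y\}\Big|^2\le H^5\Phi^2.\tag{8}$$

**Proof.** For $y\in Y_0$ and $u=0,\dots,U$, put

$$F_u(y):=M\{x\in Z\mid g_y(x)\le RK^{2u}\},\qquad\rho_u(y):=|(h-1)F_u(y)|/\Phi.$$

Since $y\in F_u(y)$ and $y+(h-1)F_u(y)\subseteq hY$, we have $1/\Phi\le\rho_u(y)\le1$.

Some $u<U$ satisfies

$$\rho_{u+1}(y)^2\le2\rho_u(y).\tag{9}$$

Indeed, otherwise $\rho_U(y)/2>(2\Phi)^{-2^{-U}}\ge1/2$, which is impossible. Fix such a $u$ for each $y$, and set $L_y:=RK^{2u+1}$.

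Classify the points $y$ by $u$ and by the power of two $\rho$ for which $\rho\le\rho_u(y)<2\rho$. There are at most $UH^2$ classes, and we cover each of them greedily.

By averaging, some $\bar y\in hY$ belongs to $y+(h-1)F_u(y)$ for at least a fraction $\rho$ of the uncovered points $y$ of the class. For each such $y$, fix a list of $h$ points of $Z$, starting with $x_y$, on which $g_y\le RK^{2u}$ and whose images under $M$ sum to $\bar y$. Add to $Y_1$ the $y$ whose list has the largest total cost.

Since $g_y$ is a bounding function, its sum over the list of any of these points $y'$ is at most its sum over the list of $y$. The latter is at most $hRK^{2u}\le L_y$. By non-negativity, $g_y(x_{y'})\le L_y$, so all these points are covered.

A class has at most $\Phi$ points, so it is covered after at most $\rho^{-1}\ln\Phi+1\le H^2/\rho$ steps. By (9), each step contributes at most $4\rho\Phi^2$ to the sum in (8). The total is at most $4UH^4\Phi^2\le H^5\Phi^2$. ◀

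### 3.5 The branch–and–bound tree

**Proof of Theorem 1.** Let $k\ge2$. We show that $T_k\le2^{O(H\log^2H)}T_{k-1}$. We first construct and count a tree of *states*, and then turn it into a tree of splits.

*States.* A state $S$ of depth $d$ consists of the following data.

- A face $X_S$ of $X$, in which some tasks are *frozen* to one option while the *free* tasks keep all their options. Each frozen task has both marked and unmarked options in its original set $\mathcal I_j$.
- Elements $\theta^1,\dots,\theta^r$, each outside the span of its predecessors, with lifts for the model $X_S$.
- Rows $v^1,\dots,v^r$, a number $s\le r$ and a matrix $M$ as in Section 3.3, where $d=r+s$.
- Affine functions $\gamma_1,\dots,\gamma_d$ that are non-negative on $X_S$.

The subset sums of $\theta^1,\dots,\theta^r$ are distinct. Hence $r\le H$ and $d\le K$. The root has $X_S=X$ and $d=0$. Define

$$\bar Z_S:=\{x\in X_S\mid\gamma_l(x)\le K,\ l\le d\},\qquad Z_S:=\{x\in\bar Z_S\mid Mx\text{ is integral}\},$$

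and let $Y_S:=MZ_S$ and $\Phi_S:=|(K-d)Y_S|$.

*Children.* Below, $P_y$ and $\beta^*$ refer to the model $X_S$. Let $Y_0$ be the set of $y$ for which $P_y\cap Z_S\ne\emptyset$. For $y\in Y_0$, let $x_y$ be a point of largest cost in this polytope, and let $g_y$ be given by Lemma 5.

If $Y_0=\emptyset$, then $S$ has no children. This is the case when $d=K$, since neither alternative of Lemma 5 is then possible.

Otherwise, apply Lemma 6 with $Z=Z_S$ and $h=K-d$; its assumption on $\Phi$ is verified in (11) below. For fixed $Mx$, bounding functions are non-decreasing in the cost. Therefore

$$\text{every }x\in P_{y'}\cap Z_S,\ y'\in Y_0,\text{ satisfies }g_y(x)\le L_y\text{ for some }y\in Y_1.\tag{10}$$

Each $y\in Y_1$ defines a child, with $\gamma_{d+1}:=g_y/L_y$, as follows.

- In case (i) of Lemma 5, keep the new marks and freeze every task that has one. The task is frozen to an option with the smallest coefficient in $\gamma_1+\dots+\gamma_{d+1}$. On the new face the old lifts remain valid, and $\theta$ has a lift, obtained by rounding $\theta\cdot(a_{ij}-a_{\sigma_jj})$ on the free tasks. Append $\theta$ as $\theta^{r+1}$ and its lift as $v^{r+1}$.
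- In case (ii), transform $v^{s+1},\dots,v^r$ unimodularly so that $v^{s+1}=v$, and append this row to $M$.

*Ranges.* Consider a row $v$ that was appended to $M$ on the path to $S$, with its functions $\ell^\pm$. Let $x^1,\dots,x^h\in\bar Z_S$, where $1\le h\le K$. Then

$$\sum_ivx^i\in\Big[\sum_i\ell^-(x^i),\ \sum_i\ell^+(x^i)\Big],$$

and this interval has length at most $hK\bar L$.

Suppose that the coordinates of $\sum_iMx^i$ preceding $v$ are given. The interval then depends only on the total cost, and it grows with that cost. The possible intervals are thus nested, so all possible values of $\sum_ivx^i$ lie in one interval of length $hK\bar L$. With $\omega:=K^2\bar L+1$, it follows that

$$\Phi_S\le(KN)^m\omega^H=2^{O(H\log^2H)}\le2^{H^2-1}.\tag{11}$$

*The number of states.* Let $S'$ be the child defined by $y$. Then $Z_{S'}\subseteq\{x\in Z_S\mid g_y(x)\le KL_y\}$, and at most one row has been appended to $M$. By the range bound,

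$$\max\{1,\Phi_{S'}\}\le\omega\,\big|(K-d-1)\,M\{x\in Z_S\mid g_y(x)\le KL_y\}\big|.$$

Summing the squares over the children and using (8) gives

$$\sum_{S'}\max\{1,\Phi_{S'}\}^2\le H^5\omega^2\Phi_S^2.$$

By induction on $K-d$, the subtree of $S$ contains at most $(2H^5\omega^2)^{K-d}\max\{1,\Phi_S\}^2$ states. By (11), there are $2^{O(H\log^2H)}$ states in all.

*The splits.* For $x\in X$, let $x^S\in X_S$ be obtained by resetting the frozen tasks to their frozen options. The map $x\mapsto x^S$ is affine with integer coefficients. We associate with each state a branch–and–bound node, all of whose LP points satisfy

$$\sum_{l\le d}\gamma_l(x^S)\le d,\qquad\chi x\le d\bar L,\tag{12}$$

where $\chi$ counts the marked options of all frozen tasks. In particular, $x^S\in\bar Z_S$. The root satisfies (12) trivially.

At the node of $S$, treat the elements $y\in Y_1$ in turn. After clearing denominators, $g_y(x^S)\le L_y$ is one side of a split whose other side implies $g_y(x^S)>L_y$. The first side becomes the node of the child defined by $y$, and we continue on the other side.

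The child satisfies (12). The new function is at most one at $x^S$, and resetting the newly frozen tasks does not increase $\gamma_1+\dots+\gamma_{d+1}$. Moreover, the newly marked options belong to tasks on which $x$ and $x^S$ agree, so their count is at most $g_y(x^S)\le\bar L$.

*The remaining node.* For each state there remains one node, in which $g_y(x^S)>L_y$ for all $y\in Y_1$. There we query the coordinates of $y':=Mx^S$ in order. By the range bound with $h=1$, this creates at most $N^m(K\bar L+3)^H$ nodes. In each non-empty one, put $b':=Ax^S$ and split on $cx^S\le\beta^*(b')$.

The first child is empty, since a point in it would give $x^S\in P_{y'}\cap Z_S$, contrary to (10).

Suppose that the second child is non-empty. By (2), there is an integer point $x'\in X_S$ with $Ax'=Ax^S$ and $cx'\le cx^S$ for all its LP points $x$. Let $B$ and $C$ be the sets of free and frozen tasks. Since $x'$ and $x^S$ agree on $C$, we have $A_Bx=A_Bx'$ and $c_Bx\ge c_Bx'$. Thus

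$$A_Cx=b-A_Bx',\qquad c_Cx\le\beta-c_Bx'.$$

This pair is unattainable for $C$, since a solution could be completed by $x'$ on $B$. By (12), Lemma 2 applies to $C$ with $\tau=K\bar L$.

Altogether,

$$T_k\le2^{O(H\log^2H)}\cdot2N^m(K\bar L+3)^H\cdot(2nkN^m)^{\lceil\log(K\bar L+1)\rceil}\,T_{k-1}.$$

Since $2nkN^m\le2^{4H}$ and $\log\bar L=O(\log^2H)$, this is the claimed recursion. As $T_1=1$, the theorem follows. ◀

▶ Remark 7. We have not bounded the coefficients of the splits. By [7], a refutation of a polytope in the unit cube can be rewritten so that the coefficients have bit length polynomial in the dimension. The size of the tree then grows by a factor linear in the dimension.

## 4 Consequences

Let $z^*$ be the optimal makespan. As in [1], bounds may be rounded up to integers. An *LP-based tree* for the $R||C_{\max}$ is therefore a refutation of

$$\Big\{x\in X\ \Big|\ \sum_jp_{ij}x_{ij}\le z^*-1,\ i=1,\dots,m\Big\},\tag{13}$$

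where the options of each task are the machines.

### 4.1 Makespan minimization and binary programs

▶ **Corollary 8.** *Every instance of the $R||C_{\max}$ has an LP-based tree with $N^{O(m^2\log^2(m\log N))}$ leaves. For fixed $m$ this is $N^{O((\log\log N)^2)}$, also in the presence of a fixed number of set packing side-constraints.*

**Proof.** Let $a_{ij}$ be $p_{ij}$ times the $i$-th unit vector, and let $k=m$ and $c=0$. Query the loads. Every non-empty node has a load vector that no schedule attains, so Theorem 1 applies. Each side-constraint adds one coordinate to the vectors $a_{ij}$. ◀

▶ **Corollary 9.** *Let $A\in\{-\Delta,\dots,\Delta\}^{m\times n}$, and let $b$, $c$ and $\beta$ be integral and of arbitrary size. If $\{x\in[0,1]^n\mid Ax\le b,\ cx\le\beta\}$ contains no integer point, then it is refuted by a tree with $N^{O(m\log^2(m\log N))}$ leaves.*

**Proof.** Regard each variable as a task with the options zero and one. Their resource vectors are the negative and the positive part of its column, respectively, which shifts $Ax$ by a constant. Query $Ax$ and apply Theorem 1 with $k=2$. ◀

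### 4.2 Comparison with the Lagrangian bound

In a *Lagrangian tree*, each branching either partitions the available machines of one task or splits on a task count $\sum_jx_{ij}$. At a node, let $Q_i$ be the set of binary vectors $x_{i\cdot}$ that have load at most $z^*-1$ and respect the availabilities and count bounds of machine $i$. Every leaf must satisfy

$$\mathbf 1\notin\operatorname{conv}Q_1+\dots+\operatorname{conv}Q_m.\tag{14}$$

Condition (14) holds whenever some choice of multipliers in [1] prunes the node. Variable fixing by the Lagrangian bound corresponds to a branching in which one child is a leaf. The dominance criteria of [1, 17] are not included.

▶ **Corollary 10.** *For every $m$, if an instance has a Lagrangian tree with $T$ leaves, then it has an LP-based tree with at most $T\,m\,N^{O((\log\log N)^2)}$ leaves. The implied constant does not depend on $m$.*

**Proof.** Keep the given branchings and consider a leaf. Each $Q_i$ is described by three inequalities in the available variables. If some $Q_i$ is empty, Corollary 9 applies directly.

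Otherwise, (14) gives an integer vector $u$ with $\sum_if_i<\sum_ju_j$, where $f_i:=\max_{Q_i}ux_{i\cdot}$. For each $i$ in turn, split on $ux_{i\cdot}\le f_i$, and refute the side $ux_{i\cdot}\ge f_i+1$ by Corollary 9. The last node is empty, since the assignment constraints imply $\sum_iux_{i\cdot}=\sum_ju_j$. ◀

For $m=2$, one Lagrangian node suffices [1]. For $m=4$, there is no simulation in the direction opposite to Corollary 10.

▶ **Proposition 11.** *For every integer $q\ge1$, there is an instance with $m=4$, $n=20q+6$ and $p_{\max}=5$ that has an LP-based tree with two leaves, while every Lagrangian tree has at least $2^q$ leaves.*

**Proof.** Each task has a size and two *preferred* machines. Its processing time equals its size on these machines, and its size plus one elsewhere. Each of the pairs $\{1,2\}$ and $\{3,4\}$ is preferred by $4q+1$ tasks of size 1 and $4q+1$ tasks of size 2. The pair $\{2,3\}$ is preferred by $2q+1$ tasks of size 2 and $2q+1$ tasks of size 4. This defines six classes, of total size $4(9q+3)$.

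A fractional schedule of makespan $9q+3$ uses only preferred machines and loads all machines equally. Machine 2 then receives the odd load $6q+3$ from the tasks that prefer $\{2,3\}$, whose sizes are even. One split on half of this load refutes the makespan $9q+3$. The makespan $9q+4$ is attained by dividing those tasks into loads $6q+4$ and $6q+2$. Hence $z^*=9q+4$, and two leaves suffice.

In a Lagrangian tree, follow every child that admits the task counts $(6q+2,\,4q+1,\,4q+1,\,6q+2)$ and leaves a preferred machine to each task. Call a task *fixed* if only one of its preferred machines remains. We claim that (14) fails at a followed node with at most $q-1$ fixed tasks.

Let machine 1 take $3q+1$ tasks from each of its two classes. Let machine 2 take

$$(q+1,\,q-1,\,q,\,q+1)\quad\text{or}\quad(q-1,\,q+1,\,q+1,\,q)$$

tasks from its four classes, in the order listed above, each with probability $\frac12$. Treat machines 4 and 3 symmetrically. Every such selection has load $9q+3$ and the prescribed count.

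Each selection takes at least $q-1$ and leaves at least $q$ tasks of each of its classes. It can therefore respect the fixed tasks and choose uniformly among the others. In every class, the expected numbers taken add up to the class size. Each task is thus covered with total weight one, which proves the claim.

A task becomes fixed exactly at the branchings where both children are followed. Every followed path contains at least $q$ such branchings, so the tree has at least $2^q$ leaves. ◀

## 5 Conclusion

We have shown that, for a fixed number of machines, branching on general aggregated variables certifies the optimal makespan of every $R||C_{\max}$ instance with $N^{O((\log\log N)^2)}$ leaves, using LP bounds only. The analogous bound holds for binary programs with a fixed number of constraints and any linear objective. In terms of tree size, the advantage of the Lagrangian trees of Section 4.2 over LP-based trees is thus at most almost pseudo-polynomial, for any number of machines. Restricting the branching to tasks and task counts can cost an exponential factor.

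Three questions remain. First, we have not obtained a bound polynomial in $N$, and we do not know whether one holds. Second, the induction on the number of options makes the exponent in Corollary 8 quadratic in $m$, whereas that of dynamic programming is linear. Third, our construction enumerates the group $\Theta$ and the sets $Y_S$. It would be of interest to find cheap heuristics that produce useful aggregated variables of the rounded form (4) within a MILP solver.
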